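# ON PHASE SEPARATION IN DENSITY ESTIMATORS WITH A LARGE $L_p$-ERROR

Claude

*Autonomous unpublished manuscript*

A kernel density estimator on $\mathbb R^d$ is conditioned on its $L_p$-error exceeding the typical value by a fixed factor. For nonnegative Lipschitz kernels, and under conditions on the density, bandwidth and bias, it is shown that the error separates into macroscopic positive and negative regions if $1\le p<2$, $d\ge2$ and the factor is large. This does not happen if $p<2$ and the factor is near 1, if $d=1$, if $p>2$, or if $p=d=2$.

## 1. Introduction.

Suppose that $X_1,X_2,\dots$ are independent observations in $\mathbb R^d$ with density $f$ and distribution function $F$. For a bandwidth $h=h(n)$ and a weight $\omega$ on a rectangle $A$, put

$$f_n(x)=\frac1{nh^d}\sum_{j\le n}K\Big(\frac{x-X_j}h\Big),\qquad I_n(p)=\int_A|f_n-f|^p\omega .$$

Asymptotic normality of such errors was proved by Hall (1984) for $p=2$ and by Csörgő and Horváth (1988) for $d=1$. Horváth (1991) treated all $1\le p<\infty$ in the plane by Poissonization, a method developed further by Beirlant and Mason (1995) and Giné, Mason and Zaitsev (2003). Tail probabilities were studied by Louani (2000), Dümbgen and Fatalov (2002), Gao (2003) and Zaitsev (2003).

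We ask what the estimator looks like when $I_n(p)$ is too large by a constant factor. Does the error still cancel over every fixed region, or has it become systematic? We have not found this question in the literature. The closest result we know concerns Gaussian fields with prescribed $L_2$-norm, which can condense as in the spherical model of Berlin and Kac (1952); see Mounaix, Majumdar and Banerjee (2012). That theory is spectral and is confined to $p=2$. Although Horváth's theorem has the same form for every $p$, the answer to our question depends on both $p$ and $d$.

To cover both usual centerings, let $m_n$ be a nonrandom function and define

$$Z_n=(nh^d)^{1/2}(f_n-Ef_n)+m_n,\qquad T_n=\int_A|Z_n|^p\omega .$$

If $m_n=(nh^d)^{1/2}(Ef_n-f)$, then $T_n=(nh^d)^{p/2}I_n(p)$. Our conditions are:

(C1) $K\ge0$ is Lipschitz, vanishes outside $[-1,1]^d$, and $\int K=1$;

(C2) $A$ is a compact rectangle, and $\omega$ is continuous on $A$ and positive in its interior;

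(C3) $f$ is positive and Lipschitz in a neighborhood of $A$;

(C4) $h\log^2n\to0$ and $nh^{2d}/\log^2n\to\infty$;

(C5) $\sup_A|m_n|\to0$.

The typical value of $T_n$ is $t_0=\|K\|_2^p\,E|N(0,1)|^p\int_Af^{p/2}\omega$. For fixed $t>t_0$ let

$$Q_n=P(\,\cdot\mid T_n\ge t),\qquad D_n=\sup_B\Big|\int_BZ_n\Big|,$$

where $B$ runs over the rectangles in $A$. Without conditioning, $D_n\to0$ in probability.

**THEOREM 1.** *Let $1\le p<\infty$ and assume* (C1)–(C5). *Then $D_n\to0$ in $Q_n$-probability in each of these cases:*

(i) *$d=1$ and $t>t_0$;*

(ii) *$p<2$ and $t_0<t<t_1$, for some constant $t_1>t_0$;*

(iii) *$t>t_0$, and either $p>2$ or $p=d=2$.*

For $p<2$ let $u$ be the positive multiple of $(f\omega)^{1/(2-p)}$ with $\int_Au^p\omega=1$. A *sign function* is a map $s:A\to\{-1,1\}$ that is constant on the pieces of a finite partition into rectangles. We write $\operatorname{per}(s)$ for the $(d-1)$-dimensional area of its jump set.

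**THEOREM 2.** *Let $d\ge2$ and $1\le p<2$, and assume* (C1)–(C5). *In each of the following cases, for every $\varepsilon>0$ there is a $t_2$ such that the conclusion holds for each fixed $t\ge t_2$.*

(i) *Suppose $\sup_A|m_n|=O(h)$. There is a constant $C$ such that, with $Q_n$-probability tending to 1, some sign function $s$ satisfies*

$$\operatorname{per}(s)\le C,\qquad\Big|\int_Asu\Big|\le\varepsilon,\qquad\|t^{-1/p}Z_n-su\|_p\le\varepsilon .$$

(ii) *Suppose $m_n=b_n(g+o(1))$ uniformly on $A$, where $g$ is continuous, $b_n\to0$ and $b_n/h\to\infty$. Suppose all level sets of $g/f$ have measure zero. Let $s_*=\operatorname{sign}(g-\kappa f)$, with $\kappa$ chosen so that $\int_As_*u=0$. Then*

$$Q_n\{\|t^{-1/p}Z_n-s_*u\|_p\le\varepsilon\}\to1.\tag{1.1}$$

*In both cases, for each large $t$ there is a $c>0$ such that $Q_n\{D_n\ge c\}\to1$.*

Thus the regions of constant sign no longer shrink with $h$. In case (ii) their location is decided by a bias that is negligible compared with the noise. For the bivariate statistic $I_n(p)$ itself we obtain the following, where $F_n$ is the empirical distribution function and

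$$g(x)=\tfrac12\sum_{i,j}\partial_i\partial_jf(x)\int y_iy_jK(y)\,dy .$$

**COROLLARY.** *Let $d=2$ and $Z_n=n^{1/2}h(f_n-f)$. Assume* (C1)–(C3), *$\int yK(y)\,dy=0$, $nh^6\to0$ and $nh^4/\log^2n\to\infty$. Let $f$ be $C^2$ near $A$, and let the level sets of $g/f$ in $A$ have measure zero.*

(i) *If $1\le p<2$ and $\varepsilon>0$, then for each large $t$ relation* (1.1) *holds, and $Q_n\{n^{1/2}\sup|F_n-F|\ge c/h\}\to1$ for some $c>0$.*

(ii) *If $p\ge2$, then $D_n\to0$ in $Q_n$-probability for every $t>t_0$.*

The proof compares $Q_n$ with a Gibbs measure on white noise, in which overlapping kernels act as a ferromagnetic interaction. For Theorem 2(i) the comparison must be accurate to a factor $\exp(O(h^{1-d}))$. We combine Horváth's Poissonization with a dyadic coupling in the manner of Komlós, Major and Tusnády (1975) and Rio (1994).

Several ideas come from statistical mechanics. Lemma 3 is an estimate of the type in Ruelle (1976). Lemma 7 is a Peierls argument after coarse graining, as used for Kac models by Cassandro and Presutti (1996) and Bovier and Zahradník (1997). For the passage from contour bounds to perimeter bounds, see Bodineau, Ioffe and Velenik (2000). Lemma 9 uses the representation of Edwards and Sokal (1988).

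We do not prove that a single critical value of $t$ separates the two regimes. Nor do we treat $p=2$ with $d\ge3$, or a normalized bias that does not vanish.

## 2. Proofs.

Lemmas 1–6 reduce $Q_n$ to the Gibbs measure. Lemmas 7 and 8 describe that measure in the ordered regime, and Lemma 9 in the disordered one. In all lemmas $1\le p<2$, and $n$ is large. Constants $C,c$ may depend on $t$ and on an upper bound for the parameter $\beta$ below, while constants $C_*$ depend on neither. Distances are in the maximum norm.

Put $N=h^{-d}$ and $\lambda=nh^d$. Let $\rho_0=h$ if $d\ge2$ and $\rho_0=h^{1/2}$ if $d=1$. By (C4),

$$\lambda/N\to\infty,\qquad\lambda^{-1/2}\le\rho_0,\qquad\rho_0N\ge\max(N^{1/2},\log n).\tag{2.1}$$

We rescale space, writing $\Lambda=A/h$ and $\tilde f(x)=f(hx)$, and similarly for other functions. The *cells* are the cubes $U_i=i+[0,1)^d$, $i\in I\subset\mathbb Z^d$, at distance at most 1 from $\Lambda$.

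Let $\eta$ be Poisson with mean $n$ and independent of the observations. The points $X_j/h$, $j\le\eta$, form a Poisson process $\pi$ with intensity $\nu(dy)=\lambda\tilde f(y)\,dy$. Let $\eta'$ be the number of its points outside the cells, and set

$$\Pi_i=\lambda^{-1/2}K*(1_{U_i}(\pi-\nu)),\qquad Z^*(x)=\sum_i\Pi_i(x/h)+m_n(x),\qquad T^*=\int_A|Z^*|^p\omega .$$

The observations are recovered by ordering the points of $\pi$ at random and appending independent ones. Since $Z^*=Z_n$ when $\eta=n$, we realize $Q_n$ as $P(\,\cdot\mid T_n\ge t,\ \eta=n)$.

**LEMMA 1.** *One can construct $\pi$, a white noise $W_0$ on the cells, and variables $Y_i\ge1$ with the following properties. The triples $(\pi|_{U_i},W_0|_{U_i},Y_i)$ are independent of one another and of the rest of $\pi$. For some fixed $\gamma>0$, $Ee^{4\gamma Y_i}\le C_*$. With $G_i=K*(1_{U_i}W_0)$ and some $\varepsilon_n\to0$,*

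$$\|G_i\|_2\le Y_i^{1/2},\quad\|\Pi_i\|_2\le Y_i^{1/2}+\lambda^{-1/2}Y_i,\quad\|\Pi_i-\tilde f^{1/2}G_i\|_2\le\rho_0(Y_i^{1/2}+\varepsilon_nY_i).\tag{2.2}$$

PROOF. Halve the $\nu$-mass of $U_i$ repeatedly, cycling through the coordinates, until there are between $\lambda$ and $2\lambda$ boxes. On a box $v$ the function $\tilde f$ varies by a factor $1+O(h\operatorname{diam}v)$. Hence boxes of generation $j$ have diameter at most $C_*2^{-j/d}$.

Let $B(dy)=(\lambda\tilde f)^{1/2}W_0(dy)$. Couple $\pi(U_i)$ with $B(U_i)$ so that $(\pi-\nu-B)(U_i)$ has uniformly exponential tails [see Horváth (1991), (2.28)]. If $v$ has children $v',v''$, put $\zeta_v=(B(v')-B(v''))/\nu(v)^{1/2}$. These are independent standard normal variables. Given $\pi(v)$, let $\pi(v')$ be the binomial quantile transform of $\zeta_v$. In the final boxes, place the points independently.

Put $\Delta_v=\pi(v')-\pi(v'')-\nu(v)^{1/2}\zeta_v$. Tusnády's inequality [Bretagnolle and Massart (1989)] states that $|\pi(v')-\pi(v'')-\pi(v)^{1/2}\zeta_v|\le2+\zeta_v^2/4$. Therefore

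$$|\Delta_v|\le2+\zeta_v^2+(\pi(v)^{1/2}-\nu(v)^{1/2})^2 .$$

Within one generation the $\Delta_v$ are thus independent, centered and have uniformly exponential tails.

Fix $x$ and expand $K(x-\cdot)$ in the Haar system of these boxes. In $\int_{U_i}K(x-y)(\pi-\nu-B)(dy)$, generation $j$ contributes a sum of $2^j$ variables $\Delta_v$ with coefficients $O(2^{-j/d})$. The remainder has an integrand of size $O(\lambda^{-1/d})$. By Bernstein's inequality, their $L_q(P)$-norms are $O(q2^{j/2-j/d})$ and $O(q\lambda^{1/2-1/d})$, for $q\ge2$.

Sum these bounds and divide by $\lambda^{1/2}$. The result is $q$ times $O(\lambda^{-1/2})$, $O(\lambda^{-1/2}\log\lambda)$ or $O(\lambda^{-1/d})$, for $d=1$, $d=2$ or $d\ge3$ respectively. Each is $o(\rho_0)$ by (C4). Replacing $\tilde f(y)^{1/2}$ by $\tilde f(x)^{1/2}$ adds a normal variable with standard deviation $O(h)$.

By Minkowski's inequality, the three norms in (2.2) have $L_q(P)$-norms at most $C_*q^{1/2}$, $C_*(q^{1/2}+\lambda^{-1/2}q)$ and $C_*\rho_0(q^{1/2}+\varepsilon_nq)$. So the smallest $Y_i\ge1$ satisfying (2.2) has uniformly exponential tails. □

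We next absorb the bias into the noise. In the case of Theorem 2(ii), extend $g$ continuously and let $\psi=b_n(gf^{-1/2})(hi)$ on $U_i$. In all other cases let $\psi=0$. Put

$$W=W_0+\psi,\qquad\rho=\rho_0+\sup_\Lambda|\tilde m_n-\tilde f^{1/2}K*\psi| .$$

Then $\rho\to0$. Moreover, $\rho=O(h)$ in Theorem 2(i) and $\rho=o(b_n)$ in Theorem 2(ii). With $J=\omega f^{p/2}$, define

$$V(x)=f(x)^{1/2}(K*W)(x/h),\qquad H=N\int_A|V|^p\omega=\int_\Lambda\tilde J\,|K*W|^p,$$

$$\xi_i=\|K*(1_{U_i}W)\|_2,\qquad S=\sum_i\int\tilde f^{1/2}K*(1_{U_i}W),\qquad\ell=\int\psi\,dW .$$

Note that $\xi_i^2\le4Y_i$ and $|W(U_i)|\le C_*\xi_i$. Let $S_0=o(N)$ be the value of $S$ at $W=\psi$.

Let $P_0$ be the probability measure with density proportional to $e^{-\ell}$ relative to $P$. Under $P_0$, $W$ is a white noise and the cells remain independent. The Cauchy–Schwarz inequality gives $E_0e^{2\gamma Y_i}\le C_*$. The Gibbs measure is

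$$dP_\beta=\Xi_\beta^{-1}e^{\beta H}dP_0,\qquad\Xi_\beta=E_0e^{\beta H}\ge1 .$$

Finally, with $\bar Y_i=\sum_{|j-i|\le1}Y_j$ and a constant $M$, let

$$R=\sum_i\min(\rho\bar Y_i^2,\bar Y_i^{p/2}),\qquad\Omega=\Big\{\sum_iY_i\le MN\Big\}.$$

**LEMMA 2.** *The following hold uniformly on $\Omega$, with $C$ independent of $M$.*

(a) $|NT^*-H|+|\sum_i\int\Pi_i-S+S_0|\le CR$.

(b) *$\|V\|_2=O(1)$, $\|Z^*-V\|_p\to0$, $R=o(N)$ and $S=N\int_AV+o(N)$. In the case of Theorem* 2(ii), *$\ell=b_nN(\int_AgV/f+o(1))$.*

(c) *If $|\eta-n|\le\lambda^{1/2}\rho'N$ with $\rho_0\le\rho'\le1$, then $\|Z_n-Z^*\|_2\le C\rho'$ with conditional probability at least $1/2$, given $\pi$ and $W$.*

PROOF. On $\Omega$ we have $Y_i\le\lambda$. By (2.2), the $L_2(U_i\cap\Lambda)$-norms of $\tilde Z^*$ and $\tilde V$ are at most $C\bar Y_i^{1/2}$, and that of their difference is at most $C\min(\rho\bar Y_i,\bar Y_i^{1/2})$. Part (a) follows from these bounds, (2.2) and the inequality $||a|^p-|b|^p|\le p|a-b|(|a|+|b|)^{p-1}$.

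For (b), use

$$\min(\rho y,y^{1/2})^p\le\rho^{2-p}y,\qquad\min(\rho y^2,y^{p/2})\le\rho^{(2-p)/(4-p)}y .$$

The $O(hN)$ cells near $\partial\Lambda$ have $\sum\xi_i=o(N)$ by Cauchy–Schwarz. This gives the formula for $S$ and, by uniform continuity, that for $\ell$.

In (c), $\pm\lambda^{1/2}(Z_n-Z^*)$ is a sum of $k=|\eta-n|$ kernels. Two of them overlap on $A$ with conditional probability at most $C/N$. For deleted points this holds because each cell contains at most $C\lambda$ points on $\Omega$. Hence the conditional mean of $\|Z_n-Z^*\|_2^2$ is at most $C(k+k^2/N)/(\lambda N)\le C\rho'^2$. □

**LEMMA 3.** *Let $\Phi=\sum_i\Phi_i$, where $\Phi_i$ depends only on the cells $U_j$ with $|j-i|\le1$, and $0\le\Phi_i\le C\bar Y_i^{p/2}$. Under the probability measure proportional to $e^\Phi dP_0$,*

$$E\exp\Big(\gamma\sum_{i\in\Gamma}Y_i\Big)\le e^{C|\Gamma|}\qquad\text{for all }\Gamma\subset I.\tag{2.3}$$

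*Moreover, for each fixed $k>0$,*

$$E_\beta e^{kR}\le e^{C(k)\rho N},\qquad P_\beta\Big\{\sum_iY_i>C_*(1+\beta^{2/(2-p)})N\Big\}\le e^{-N}.\tag{2.4}$$

PROOF. Let $E'$ refer to the tilt by $\Phi+\gamma\sum_\Gamma Y_i$, and put $\delta=\gamma5^{-d}/4$. Given the other cells, cell $i$ has a density proportional to $e^\Psi$. Since $p<2$,

$$0\le\Psi\le\gamma Y_i+\delta\sum_{|j-i|\le2}Y_j+C .$$

The normalizing constant is at least 1, so Jensen's inequality gives

$$\tfrac\gamma2E'(Y_i\mid\text{other cells})\le C+\delta\sum_{0<|j-i|\le2}Y_j .$$

Thus $\max_iE'Y_i\le C+\frac12\max_iE'Y_i$, and $E'Y_i\le C$. By Jensen's inequality again, the logarithm of the left side of (2.3) is at most $\gamma\sum_\Gamma E'Y_i$.

Similarly, $\log E_\beta e^{kR}$ is at most the mean of $kR$ under the tilt $\beta H+kR$. This mean is $O(\rho N)$ by (2.3). The last bound follows from Young's inequality, $\beta H\le\gamma\sum Y_i+C_*\beta^{2/(2-p)}N$, and from $\Xi_\beta\ge1$. □

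**LEMMA 4.** *If $\mu/N\to t>t_0$, there is a $\beta=\beta_n>0$ with $P_\beta\{H\ge\mu\}=1/2$. The limit points of $\beta_n$ lie in a bounded interval $[\beta_-(t),\beta_+(t)]$, where $\beta_+(t)\to0$ as $t\downarrow t_0$ and $\beta_-(t)\to\infty$ as $t\to\infty$.*

PROOF. Under $P_0$, $H$ has mean $t_0N$ and variance $O(N)$, and it is unbounded. So $\beta$ exists by continuity. By (2.4), $\mu/N\le C_*(1+\beta^{2/(2-p)})$, which gives $\beta_-$.

Since $P_\beta\{H\le\mu\}\ge1/2$, we have $\Xi_\beta\le2e^{\beta\mu}$. Modify $P_0$ by multiplying the variance of each $W(U_i)$ by $1+\delta$. The relative entropy is at most $C_*\delta^2N$, and the variance of $K*W(x)$ increases by at least $3^{-d}\delta$. Jensen's inequality yields

$$N^{-1}\log\Xi_\beta\ge\beta t_0(1+3^{-d}\|K\|_2^{-2}\delta)^{p/2}-C_*\delta^2 .$$

Choose $\delta$ so that the coefficient of $\beta$ is $2t-t_0$. Then $\limsup\beta_n\le C_*\delta^2/(t-t_0)$, and $\delta=O(t-t_0)$ as $t\downarrow t_0$. □

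From now on $\mu$ and $\beta$ are related as in Lemma 4.

**LEMMA 5.** *For every $C_0$ there are $C_1$ and $M$ with the following property. Let $\mu=(t+C_1\rho)N$. Suppose an event $\mathcal F$, determined by $W$, satisfies*

$$P_\beta(\mathcal F)\ge e^{-C_0\rho_0N},\qquad|H-\mu|+|S-S_0|\le C_0\rho_0N\ \text{ on }\mathcal F.\tag{2.5}$$

*Then $Q_n(\Omega^c)\le e^{-N}$, and for every event $E$ determined by $\pi$ and $W$,*

$$Q_n(E\cap\Omega)\le\exp\Big(C\rho N+\sup_{E\cap\Omega}\ell-\inf_{\mathcal F\cap\Omega}\ell\Big)P_\beta(E)^{1/2}.\tag{2.6}$$

PROOF. Write $dP=z_ne^{\ell-\beta H}dP_\beta$ and $\ell_0=\inf_{\mathcal F\cap\Omega}\ell$. Under $P_\beta$, $\eta'$ retains its Poisson law and is independent of the cells. By (2.4), if $C$ and $M$ are large, the event

$$\mathcal F\cap\Omega\cap\{R\le C\rho N\}\cap\{|\eta'-E\eta'|\le2n^{1/2}\}$$

has $P_\beta$-probability at least $\frac12e^{-C_0\rho_0N}$. On it, Lemma 2(a) and (2.1) give $T^*\ge\mu/N-C\rho$ and $|\eta-n|\le C\lambda^{1/2}\rho N$. These constants do not depend on $C_1$. So if $C_1$ is large, Lemma 2(c) gives $T_n\ge t$ with conditional probability at least $1/2$.

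Since $\eta$ is independent of $T_n$ and $P\{\eta=n\}\ge cn^{-1/2}$, we obtain

$$P\{T_n\ge t,\ \eta=n\}\ge z_n\exp(\ell_0-\beta tN-C\rho N).\tag{2.7}$$

On $\Omega\cap\{T_n\ge t,\eta=n\}$ we have $H\ge tN-CR$. The intersection of this event with $E$ therefore has probability at most

$$z_n\exp\Big(\sup_{E\cap\Omega}\ell-\beta tN\Big)E_\beta(1_Ee^{CR}).$$

Cauchy–Schwarz, (2.4) and (2.7) now give (2.6).

Finally, $|\ell|\le o(1)\sum Y_i$, so (2.3) gives $P(\Omega^c)\le z_n\exp(CN-\gamma MN/2)$. Compare this with (2.7) and take $M$ large. □

A *slab* is the set of cells with one coordinate of $i$ fixed. Call $W$ *tame* if $|H-\mu|\le C\rho_0N$ and $\sum\xi_i^2\le C\rho_0N$ over every slab. A *pattern* is a function with values $\pm1$ that is constant on the boxes cut out by a bounded number of lattice hyperplanes. The constant in the definition of tameness may increase at each step below, but it never depends on $C_1$.

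**LEMMA 6.** (a) *$P_\beta\{W\text{ is tame}\}\ge e^{-C\rho_0N}$.*

(b) *Take a set of tame configurations with $P_\beta$-probability at least $e^{-C\rho_0N}$, and multiply each by a measurably chosen pattern. The resulting configurations are tame and have $P_\beta$-probability at least $e^{-C'\rho_0N}$.*

(c) *If $\psi=0$, an event satisfying* (2.5) *exists.*

PROOF. (a) Let $W,W'$ be independent with law $P_\beta$. By (2.3), with probability at least $1/16$ both satisfy the slab bounds and $H(W')\le\mu\le H(W)$. Exchange their values on the cells with $i_1>k$. As $k$ varies, the first configuration passes from $W'$ to $W$, and $H$ moves in steps of size $O(\rho_0N)$. So for some $k$ the first configuration is tame. For fixed $k$, the exchange preserves the product of the white noise laws, and it changes $H(W)+H(W')$ by $O(\rho_0N)$. There are $O(1/h)$ values of $k$, and (a) follows.

(b) A fixed pattern preserves the white noise law and all $\xi_i$. On tame configurations it changes $H$ by $O(\rho_0N)$. The number of patterns is polynomial in $N$.

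(c) Change the sign of a tame $W$ on the cells with $i_1\le k$. As $k$ varies, $S$ passes to $-S$ in steps of size $O(\rho_0N)$. Choose $k$ with $|S|\le C\rho_0N$ and apply (b). □

We come to the main estimate. A *block* is a cube of the grid $L\mathbb Z^d$, and $\Lambda_0$ denotes a cube made of blocks. For $a>0$, let $w=W/a$ on $\Lambda_0$ and $w=1$ elsewhere. For a measurable function $\varphi$ with $0\le\varphi\le\delta$, put

$$\mathcal H(w)=\frac1p\int_{\mathbb R^d}(1+\varphi)(|K*w|^p-1).$$

Let $P^+$ be the white noise law tilted by $\exp(a^2\mathcal H(w))$.

**LEMMA 7.** *Let $d\ge2$ and $\varepsilon>0$. There are $L$, $\delta\in(0,\varepsilon)$, $a_0$ and $C_2$, depending only on $\varepsilon,K,p,d$, such that the following holds for all $a\ge a_0$ and $r>0$. With $P^+$-probability at least $1-e^{-r}$ there is a function $s=\pm1$, constant on blocks, whose jump set has area at most $C_2r$, and*

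$$\operatorname{vol}\{x\in\Lambda_0:|K*w-s|>\varepsilon\}\le\varepsilon\operatorname{vol}\Lambda_0+C_2r .$$

PROOF. In this proof $C,c$ depend only on $K,p,d$. We choose, in order, a large multiple $L$ of 4, a small $\delta$, a large integer $m$, and $a_0$.

*Step 1: a local energy.* Let $v$ be the average of $w$ over the cubes of the grid $m^{-1}\mathbb Z^d$. Put $z=K*v$ and $\chi_i=\|K*(1_{U_i}(w-v))\|_2$. Under the white noise law, $v$ and $w-v$ are independent. For $U_i\subset\Lambda_0$, the variable $a^2\int_{U_i}v^2$ is chi-square with $m^d$ degrees of freedom. Also, $a\chi_i$ is the Hilbert norm of a centered Gaussian vector, and $E_0a^2\chi_i^2\le C/m^2$. For $m$ large, therefore,

$$E_0\exp\Big\{a^2\Big(\frac{1-\delta}2\int_{U_i}v^2+\delta^{-2}\chi_i^2\Big)\Big\}\le2\delta^{-m^d/2}.\tag{2.8}$$

Define

$$q=\tfrac12K*v^2-\tfrac1p|z|^p+\tfrac1p-\tfrac12,\qquad\mathcal E(G)=\int_Gq+\delta^{-2}\sum_{U_i\subset G}\chi_i^2 .$$

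Since $p<2$, the function $z^2/2-|z|^p/p+1/p-1/2$ lies between two positive multiples of $(|z|-1)^2$. Since $K$ is a probability density, $K*v^2\ge z^2$. It follows that $q\ge0$ and, for $\sigma=\pm1$,

$$K*v^2\le C(1+q),\qquad q\le C\,K*(v-\sigma)^2,\qquad K*(v-\sigma)^2\le Cq\ \text{ where }\sigma z\ge0.\tag{2.9}$$

*Step 2: bad blocks.* Suppose $z(x_0)=0$. Then $\int_{|x-x_0|\le3}q\ge c$. Indeed, if this integral is at most 1, then (2.9) bounds $\int_{|y-x_0|\le2}v^2$. So $z$ is $C$-Lipschitz within distance 1 of $x_0$, and $q$ is bounded below on a ball of fixed radius.

Call a block $B$ *hot* if $\mathcal E(B)>\tau$. Blocks are *adjacent* if their closures meet. Fix $\tau=\tau(K,p,d)>0$ so small that $z$ has no zero on a closed block unless that block or an adjacent one is hot. Call a block *bad* if it is within two steps of a hot one.

Let $\sigma_B$ be the sign of $z$ at the center of $B$, with $\operatorname{sign}0=1$. Then $\sigma=1$ outside $\Lambda_0$, and adjacent blocks have equal signs unless both are bad. If $B$ is not bad, (2.9) gives $\int_B(K*w-\sigma_B)^2\le C$. Hence, for $L$ large,

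$$\operatorname{vol}\{x\in B:|K*w-\sigma_B|>\varepsilon\}\le\varepsilon L^d/2.\tag{2.10}$$

*Step 3: removing bad components.* We show that, for large $a$ and every nonempty set $\Gamma$ of blocks,

$$P^+\{\Gamma\text{ is a union of components of the bad set}\}\le e^{-ca^2|\Gamma|}.\tag{2.11}$$

Suppose the event occurs. Give an adjacent pair $B,B'$ the label $\sigma_B\sigma_{B'}$ if both are in $\Gamma$, and the label 1 otherwise. If one of three mutually adjacent blocks is in $\Gamma$, then each of the others is in $\Gamma$ or is not bad. In that case all three labels equal the corresponding products of signs. Thus the labels multiply to 1 around every triangle, and hence around every closed path.

Consequently there is a function $s_\Gamma=\pm1$ on blocks whose product over each adjacent pair is its label. As $d\ge2$, the exterior of $\Lambda_0$ is connected, and we take $s_\Gamma=1$ there. Call the blocks adjacent to $\Gamma$ but not in it the *collar*. They are not bad. The function $\sigma'=s_\Gamma\sigma$ agrees on any two adjacent blocks in the union of $\Gamma$ and its collar.

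For an integer $1\le k<L/4$, put

$$G=\{x:\operatorname{dist}(x,\Gamma)\le4k\},\qquad\Delta=\{x:4k-2<\operatorname{dist}(x,\Gamma)\le4k+2\}.$$

These layers $\Delta$ are disjoint and lie in the collar. Also, at least $5^{-d}|\Gamma|$ blocks of $\Gamma$ are hot. So for some $k$,

$$\mathcal E(\Delta)\le C\tau|\Gamma|/L,\qquad\mathcal E(G)\ge5^{-d}\tau|\Gamma|,\qquad\operatorname{vol}(G\cup\Delta)\le(3L)^d|\Gamma|.\tag{2.12}$$

Define $w'=\sigma'$ on $G$ and $w'=s_\Gamma w$ off $G$. Use primes for the associated quantities, and let $G_0=G\cap\Lambda_0$. Consider the window $x+[-1,1]^d$.

- If it lies in $G$, then $q'(x)=0$.
- If it misses $G$, then $s_\Gamma$ is constant on it. So $q$, $|z|$ and $|K*w|$ are unchanged at $x$.
- Otherwise it lies in $\Delta$, and $s_\Gamma$ and $\sigma$ are constant on it. There $|v'-\sigma'|\le|v-\sigma|$, so $q'(x)\le Cq(x)$ by (2.9).

Integrating $q-q'$ gives

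$$\frac1p\int(|z|^p-|z'|^p)+\frac12\operatorname{vol}G_0\le\frac12\int_{G_0}v^2-\int_Gq+C\int_\Delta q .$$

To restore $\varphi$ and $w-v$, we use

$$\big|(1+\varphi)(|z+y|^p-1)-(|z|^p-1)\big|\le C\delta(1+z^2+\delta^{-2}y^2).$$

Apply it to both $w$ and $w'$ at the points whose windows meet $G$. Also use (2.9) to bound $\delta\int_{G_0}v^2$. We obtain

$$\begin{aligned}\mathcal H(w)-\mathcal H(w')+\tfrac12\operatorname{vol}G_0\le{}&\frac{1-\delta}2\int_{G_0}v^2+\delta^{-2}\sum_{U_i\subset G_0}\chi_i^2\\&-\mathcal E(G)+C\mathcal E(\Delta)+C\delta\{\mathcal E(G)+\operatorname{vol}(G\cup\Delta)\}.\end{aligned}\tag{2.13}$$

By (2.12), the second line is at most $-c|\Gamma|$ once $L$ is large and then $\delta$ is small.

Fix $\sigma|_\Gamma$ and $k$, for which there are at most $2^{|\Gamma|}L$ choices. They determine $s_\Gamma$ and $\sigma'|_G$, so $w'$ is now a function of the noise outside $G_0$. By (2.13), independence and (2.8), the integral of $e^{a^2\mathcal H(w)}$ over the corresponding event is at most

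$$e^{-ca^2|\Gamma|}(2\delta^{-m^d/2})^{(3L)^d|\Gamma|}\,E_0\exp\{a^2\mathcal H(w')-\tfrac12a^2\operatorname{vol}G_0\}.$$

The last expectation is at most $E_0e^{a^2\mathcal H(w)}$. To see this, start from the latter and multiply the noise by $s_\Gamma$. Shift it by $a\sigma'$ on $G_0$ using the Cameron–Martin formula. Then apply Jensen's inequality to the noise in $G_0$, using the convexity of $\mathcal H$. Since the middle factor above does not depend on $a$, (2.11) follows.

*Step 4: summation.* Put $\varepsilon'=\varepsilon/(4L^d)$ and $\theta=r/(\varepsilon'\operatorname{vol}\Lambda_0)$. For a connected set $\mathcal C$ of blocks, let $y(\mathcal C)=\min(|\mathcal C|,\theta|\mathcal C|^d)$. Bad blocks are within three steps of $\Lambda_0$, and at most $C^j$ connected sets of size $j$ contain a given block. Expand the product of $1+(e^{y(\mathcal C)}-1)$ over the bad components and use (2.11). For $a\ge a_0$ this gives

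$$\log E^+\exp\sum_{\text{components}}y(\mathcal C)\le\theta\sum_{\mathcal C}|\mathcal C|^de^{(1-ca^2)|\mathcal C|}\le\theta\varepsilon'\operatorname{vol}\Lambda_0=r .$$

So $\sum y(\mathcal C)\le2r$ with probability at least $1-e^{-r}$.

Call a component *large* if $y(\mathcal C)=|\mathcal C|$. The large components then contain at most $2r$ blocks. The bounding boxes of the others contain at most $2r/\theta$ blocks, of total volume at most $\frac\varepsilon2\operatorname{vol}\Lambda_0$. Now $\sigma=\prod_{\mathcal C}s_{\mathcal C}$, and since $d\ge2$, $s_{\mathcal C}=1$ outside the bounding box of $\mathcal C$. Let $s$ be the product of $s_{\mathcal C}$ over the large components. It jumps only between blocks of those components, and (2.10) completes the proof. □

**LEMMA 8.** *Let $d\ge2$ and $\varepsilon>0$. For each sufficiently large $t$ the following holds whenever $hN\le r=o(N)$. With $P_\beta$-probability at least $1-e^{-r}$, some sign function $s$ satisfies*

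$$\operatorname{per}(s)\le Cr/(hN),\qquad\|t^{-1/p}V-su\|_p\le\varepsilon .$$

PROOF. Take the constants of Lemma 7 for a small $\varepsilon_1$. Choose finitely many disjoint closed cubes $A_j$ in the interior of $A$ that cover all but volume $\varepsilon_1$, and on each of which $\max J\le(1+\delta)\min J$. Let $\Lambda_j$ be a largest cube of blocks inside $A_j/h$, and put $a_j=(p\beta\min_{A_j}J)^{1/(2-p)}$. By Lemma 4, all $a_j\ge a_0$ if $t$ is large.

On $\Lambda_j$ we have $\beta\tilde J=a_j^{2-p}(1+\varphi)/p$ with $0\le\varphi\le\delta$. Hence $\beta H$ equals $a_j^2\mathcal H(w)$ plus a function of the noise outside $\Lambda_j$, up to an error of at most $B=C\sum Y_i^{p/2}$. This sum is over the $O(hN)$ cells near $\partial\Lambda_j$. For an event $E$ determined by the noise in $\Lambda_j$, Cauchy–Schwarz and (2.3) give

$$P_\beta(E)\le\{E_\beta(1_Ee^{-B})\,E_\beta e^B\}^{1/2}\le P^+(E)^{1/2}E_\beta e^B\le e^{ChN}P^+(E)^{1/2}.$$

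Apply Lemma 7 in each $\Lambda_j$ with $Cr$ in place of $r$, and put $s=1$ elsewhere. After rescaling, $\operatorname{per}(s)\le Cr/(hN)$.

Let $\alpha=(p\beta)^{1/(2-p)}$ and $u_0=f^{1/2}J^{1/(2-p)}=(f\omega)^{1/(2-p)}$. We have shown that $|V/\alpha-su_0|\le C_*\varepsilon_1$ outside a set of volume $C_*\varepsilon_1$. By (2.4) we may also assume $\|V/\alpha\|_2\le C_*$. Hölder's inequality gives

$$\|V/\alpha-su_0\|_p\le C_*\varepsilon_1^{1/p-1/2}.$$

Since $\mu$ is a median of $H$, it follows that $t^{1/p}/\alpha$ is within $C_*\varepsilon_1^{1/p-1/2}$ of $(\int_Au_0^p\omega)^{1/p}$. Take $\varepsilon_1$ small enough. □

**LEMMA 9.** *Suppose $d=1$, or $\beta$ is below a suitable positive constant. For every rectangle $B\subset A$ and $\varepsilon>0$, there is a $c>0$ with $P_\beta\{|\int_BV|>\varepsilon\}\le e^{-cN}$.*

PROOF. Let $H_i$ be the contribution of $U_i\cap\Lambda$ to $H$. Given $W$, mark the cells independently, with probabilities $1-e^{-\beta H_i}$. Let $O$ consist of the marked cells and their neighbors. Define *clusters* to be the components of $O$ and the single cells outside $O$.

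Given the marks, $W$ has density proportional to $\prod_{i\text{ marked}}(e^{\beta H_i}-1)$. Each factor is even and involves only one cluster. The conditional law is therefore invariant under a change of sign on any cluster.

Every $\Gamma\subset I$ contains a subset $\Gamma'$ of at least $5^{-d}|\Gamma|$ indices at mutual distances at least 3. Let $x\ge1$. By (2.3), except with probability $e^{-x|\Gamma'|}$, at least half of the $i\in\Gamma'$ satisfy $\sum_{|j-i|\le1}H_j\le Cx$. Thus

$$P_\beta\{\Gamma\subset O\}\le e^{-x|\Gamma'|}+(1-e^{-C\beta x})^{|\Gamma'|/2}\le2\theta^{|\Gamma|}.$$

Taking $x=1$ gives $\theta<1$, uniformly for bounded $\beta$. Taking $x=\beta^{-1/2}$ shows that we can have $\theta\to0$ as $\beta\to0$.

The number of sets of $k$ cells whose components all have more than $l$ cells is at most $e^{\delta_lN}C_d^k$, where $\delta_l\to0$ as $l\to\infty$. This follows by choosing one cell in each component, then the sizes, then the shapes. For $d=1$ the endpoints determine the set, so we can take $C_d=1$. In both cases of the lemma $C_d\theta<1$. Hence for any $\delta>0$ there is an $l$ such that the clusters larger than $l$ contain at most $\delta N$ cells, except with probability $e^{-cN}$.

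Now $N\int_BV$ is a sum of terms, one for each cell, that are odd in the noise of that cell and bounded by $C\xi_i$. By (2.4) we may assume $\sum\xi_i^2\le CN$, a condition unaffected by sign changes. The large clusters then contribute at most $C\delta^{1/2}N$, which is less than $\varepsilon N/2$ for small $\delta$. The contributions of the other clusters have squares summing to at most $ClN$. Hoeffding's inequality for their signs finishes the proof. □

We shall also use the bound

$$D_n\le2^d\lambda^{1/2}\sup|F_n-F|+o(1).\tag{2.14}$$

It holds because $\int_B(f_n-Ef_n)$ is an average of increments of $F_n-F$ over translates of $B$.

**PROOF OF THEOREM 1.** Here $\psi=0$.

*The case $p<2$.* By Lemma 4, we can choose $t_1$ so that Lemma 9 applies. Lemmas 5, 6(c) and 9 show that $\int_BV\to0$ in $Q_n$-probability for each rectangle $B$. On $\Omega$, $\|V\|_2$ is bounded and $\|Z^*-V\|_p\to0$. Approximation by finitely many rectangles gives $D_n\to0$.

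*The case $p>2$.* Let $\zeta_n$ be the average of $Z_n$ over a cube of side $h$ centered at an interior point of $A$. Then $T_n\ge c|\zeta_n|^p/N$. Up to $o(1)$, $\zeta_n$ is a sum of independent centered variables bounded by $\lambda^{-1/2}$, with total variance of order 1. Since $N^{1/p}=o(\lambda^{1/2})$, Kolmogorov's lower exponential inequality [Petrov (1975), Chapter X] gives

$$P\{T_n\ge t\}\ge P\{\zeta_n\ge CN^{1/p}\}\ge\exp(-CN^{2/p}).$$

Kiefer (1961) proved that $P\{n^{1/2}\sup|F_n-F|>x\}\le Ce^{-cx^2}$. By (2.14), $P\{D_n>\varepsilon\}\le Ce^{-c\varepsilon^2N}$, which is negligible in comparison.

*The case $p=2$, $d\le2$.* Now $\rho_0^2N=1$, so (2.2) again gives $\|Z^*-V\|_2\to0$ and $\sum\int\Pi_i=S+o(N)$ on $\Omega$. Lemma 2(c) does not involve $p$.

Let $J^*=\max J$, and let $\Sigma$ be the covariance operator of $\tilde J^{1/2}K*W$ on $L_2(\Lambda)$. Convolution with $K$ is a contraction, so $\Sigma\le\tilde J$. For $\beta<1/(2J^*)$, $W$ is Gaussian under $P_\beta$, with covariance at most $(1-2\beta J^*)^{-1}$. The covariance of $\tilde J^{1/2}K*W$ becomes

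$$\Sigma(1-2\beta\Sigma)^{-1}\le\tilde J/(1-2\beta\tilde J).\tag{2.15}$$

Fix $\delta\in(0,1)$. Let $\beta$ be the largest number not exceeding $(1-\delta)/(2J^*)$ for which $E_\beta H\le(t+2\delta)N$. Take a cube of side $h^{-1/2}$ in $\Lambda$ containing a maximum point of $\tilde J$. Let $\phi$ be a multiple of its indicator with $H(\phi)=(t+2\delta)N-E_\beta H$.

Either $\phi=0$, or $\beta=(1-\delta)/(2J^*)$ and $H(\phi)\sim J^*\|\phi\|_2^2$. So the squared Cameron–Martin norm of $\phi$ under $P_\beta$, which is $\|\phi\|_2^2-2\beta H(\phi)$, is at most $C\delta N$. Here and below $C$ does not depend on $\delta$.

For fixed $\delta$, the variables $H$, $S$ and $\int_\Lambda\tilde J(K*W)(K*\phi)$ have variances $O(N)$. The event that all three are within $N^{3/4}$ of their means is symmetric and has probability tending to 1. Its translate by $\phi$ therefore has $P_\beta$-probability at least $e^{-C\delta N}$. On that translate, $H=(t+2\delta+o(1))N$ and $S=o(N)$.

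Choose $M$, independently of $\delta$, so that $P(\Omega^c)$ is negligible. As in (2.7),

$$P\{T_n\ge t,\ \eta=n\}\ge\Xi_\beta e^{-\beta tN-C\delta N}.$$

On the part of this event in $\Omega$ we have $H\ge(t-\delta)N$. Hence

$$Q_n(E)\le o(1)+e^{C\delta N}P_\beta(E).\tag{2.16}$$

Suppose $\{J=J^*\}$ has measure zero. For a rectangle $B$, put $B'=B\cap\{\delta'\le J\le J^*-\delta'\}$. By (2.15), $\int_{B'}V$ is centered normal with variance at most $C(\delta')/N$. With $\delta$ small, (2.16) shows that it tends to zero in $Q_n$-probability. Now let $\delta'\downarrow0$, using the bound on $\|V\|_2$.

Suppose instead that $\{J=J^*\}$ has positive measure. We have $E_\beta H=\sum_{k\ge1}(2\beta)^{k-1}\operatorname{tr}\Sigma^k$. By dominated convergence,

$$N^{-1}\operatorname{tr}\Sigma^k\to(2\pi)^{-d}\int|\hat K|^{2k}\int_AJ^k\ge c(J^*)^kk^{-d/2},$$

where we used $1-|\hat K(y)|^2\le C|y|^2$. Since $\sum k^{-d/2}=\infty$, the quantity $1-2\beta J^*$ is bounded away from zero, independently of $\delta$. So $\int_BV$ has variance at most $C/N$, and (2.16) applies directly. In both situations we conclude as for $p<2$. □

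**PROOF OF THEOREM 2.** We first note that, once Lemma 5 applies,

$$\int_AV\to0\quad\text{in }Q_n\text{-probability}.\tag{2.17}$$

Indeed, on $\Omega\cap\{\eta=n\}$, Lemma 2 gives $\lambda^{-1/2}(\eta'-E\eta')=-N\int_AV+o(N)$. Bernstein's inequality gives $P_\beta\{|\eta'-E\eta'|>\varepsilon\lambda^{1/2}N\}\le2e^{-c\varepsilon^2N}$. Since $\ell=o(N)$ on $\Omega$, (2.17) follows from (2.6).

(i) Apply Lemma 8 with a smaller $\varepsilon$ and with $r$ a large multiple of $hN$. Lemmas 5 and 6(c) transfer its conclusion to $Q_n$, because $\rho=O(h)$ and $\ell=0$. Lemma 2(b) replaces $V$ by $Z_n$, and (2.17) gives the bound on $\int_Asu$.

(ii) The function $u|g/f-\kappa|$ is positive almost everywhere. So there is a $c_0>0$ such that

$$\|(s-s_*)u\|_p\ge\varepsilon/2\quad\text{implies}\quad\int_A(s_*-s)u\,(g/f-\kappa)\ge c_0.\tag{2.18}$$

Let $\delta$ be small in terms of $\varepsilon$ and $c_0$. Take $t\ge1$ so large that Lemma 8 holds with accuracy $\delta$.

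We first construct $\mathcal F$. By Lemmas 6(a) and 8, with $P_\beta$-probability at least $e^{-ChN}$, $W$ is tame and $\|t^{-1/p}V-su\|_p\le\delta$ for some $s$ with $\operatorname{per}(s)\le C$. Divide $A$ into $k^d$ equal boxes. By the Poincaré inequality, $s$ agrees outside volume $C/k$ with a sign function $s'$ that is constant on the boxes. Fix $k$ so large that $\|(s-s')u\|_p\le\delta$, and so that there are sign functions $s^\pm$, constant on the boxes, with

$$\pm\int_As^\pm u\ge\delta^{1/2},\qquad\|(s^\pm-s_*)u\|_p\le C_*\delta^{1/(2p)}.$$

Let $s_y$ equal $s^+$ on $\{x_1\le y\}$ and $s^-$ elsewhere. Multiply $W$ by the pattern obtained from $s_ys'$ by rescaling and rounding to the lattice. By tameness, the cells near the cutting hyperplanes and near $\partial\Lambda$ are negligible. So the new configuration satisfies

$$\|t^{-1/p}V-s_yu\|_p\le3\delta,\qquad S=N\int_AV+O(hN).$$

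As $y$ crosses $A$, $S$ passes from below $-cN$ to above $cN$ in steps of size $O(hN)$. Choose $y$ with $|S-S_0|\le ChN$. By Lemma 6(b), the resulting configurations form an event $\mathcal F$ satisfying (2.5), with $C_0$ independent of $C_1$. By Lemma 2(b),

$$\inf_{\mathcal F\cap\Omega}\ell\ge b_nNt^{1/p}\Big(\int_As_*ug/f-C_*\delta^{1/(2p)}\Big).$$

Next, $|\ell|\le Cb_nN$ on $\Omega$. Use (2.6) and Lemma 8, with $r$ a large multiple of $b_nN$, together with (2.17). With $Q_n$-probability tending to 1, we get $|\int_AV|\le\delta$ and $\|t^{-1/p}V-su\|_p\le\delta$ for some sign function $s$.

Let $E$ be the event that this holds with an $s$ satisfying $\|(s-s_*)u\|_p\ge\varepsilon/2$. By (2.18) and $\int_As_*u=0$,

$$\sup_{E\cap\Omega}\ell\le b_nNt^{1/p}\Big(\int_As_*ug/f-c_0+C_*\delta\Big).$$

Since $\rho=o(b_n)$, (2.6) gives $Q_n(E)\to0$. With Lemma 2(b), this proves (1.1).

For the last assertion, fix a small $\varepsilon$. Approximate $s$ or $s_*$ as above by a sign function $s'$ that is constant on $k^d$ boxes. With $Q_n$-probability tending to 1,

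$$k^dD_n\ge\int_As'Z_n\ge\tfrac12t^{1/p}\int_Au .\qquad\square$$

**PROOF OF COROLLARY.** Taylor's formula gives $m_n=b_n(g+o(1))$ with $b_n=n^{1/2}h^3\to0$ and $b_n/h=(nh^4)^{1/2}\to\infty$. Part (i) now follows from Theorem 2(ii) and (2.14), and part (ii) from Theorem 1(iii). □
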